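# Tighter Transient Delay Bounds for Multi-Hop Wireless Networks with I.I.D. Links, Asymptotically Exact under a Rate Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability $p$ that data arriving by time $t$ is still undelivered at time $\tau=t+w$ on a route of $N$ wireless links. The initial backlogs and arrivals are known, and service is i.i.d. across links and slots with an arbitrary law. We derive two bounds on $p$, neither of which ever exceeds the Wireless Transient Bound (WTB) of Champati, Al-Zubaidy and Gross. The first replaces the binomial coefficients of WTB by smaller ones. These determine the Mellin transform of the end-to-end service within a factor of 3 per hop, for every law and horizon. The second is computed by $O(N\tau^2)$ one-dimensional convolutions. If the rate needed to meet the deadline stays a fixed margin below the mean service rate, and $N\ln\tau=o(\sqrt w)$, its relative error is $O(N^2\ln^2\tau/w)$, uniformly in the arrivals and backlogs. For fixed $N$ and a large burst at the first node, we also find the exact asymptotic gap of WTB in the large deviation regime.

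**Index Terms:** Transient analysis; stochastic network calculus; tandem queues; random walks; wireless.

## I. Introduction

Control and safety applications exchange short messages that lose their value after a deadline. A network carrying such traffic needs the probability that a particular message will be late, given the present contents of its queues. An upper bound is enough to certify a route, but any slack in the bound is paid for in power or bandwidth. Propagating the joint law of all queues gives the exact answer, at a cost exponential in the number of hops.

Champati, Al-Zubaidy and Gross [1] formulated this problem and derived WTB using the network calculus of [3]. The journal version [2] applies WTB to networks under static routing. WTB combines a union bound with a moment bound. The simulations in [1] show a gap of about one order of magnitude for one and two hops, and a larger gap for three.

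Most work on tighter bounds concerns the steady state. Bouillard [4] replaces the union bound by a martingale argument at one server of a tandem. Ciucu and Mehri [5] obtain polynomial-exponential bounds for stationary tandems, and Fan et al. [6] construct a convergent hierarchy of bounds for a stationary single queue. Precise tail expansions are available for related solvable models, such as geometric last passage percolation [7]. For small integer rates one can also estimate $p$ by randomized counting for automata [8], which gives an estimate that is correct with high probability. We know of no earlier deterministic transient bound for general service laws whose cost is polynomial in the number of hops and whose ratio to $p$ is proved to tend to one.

We work in the model of [1] and make three contributions.

- The *Pairwise Transient Bound* (PTB) has the same form as WTB, and for $N\ge2$ it is strictly smaller at every value of the Mellin parameter (Theorem 2). Its coefficients are exact for two hops and within a factor $3^{N-1}$ in general (Theorem 3).
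- The *Sharp Transient Bound* (STB) lies between $p$ and WTB for all parameters (Theorem 4). Our main result bounds its relative error explicitly under a rate margin (Theorem 5). For a fixed margin, the error vanishes when $N\ln\tau=o(\sqrt w)$.
- For fixed $N$ and a burst at the first node in the large deviation regime, we show that WTB loses an explicit constant factor at every additional hop. PTB removes this loss, and STB also removes the single-hop loss (Theorem 6).

The methods have classical sources. The two-link computations rest on the identities of Spitzer [9] and Sparre Andersen [10]. Counting only locally optimal witnesses of a rare event and then controlling pairs of them is the idea behind Pickands' double-sum method [11] and Aldous' clumping heuristic [12]. What we add is a way of chaining two-link solutions into an $N$-link upper bound, and an exchangeability argument that controls the error without any regularity of the service law.

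Section II describes the model, and Section III collects known results. Section IV derives the bounds, and Section V compares them. Section VI concludes. The longer proofs are in the Appendix.

## II. Network Model

### A. Queuing Model

Time is slotted and traffic is fluid. Links $1,\dots,N$ are work-conserving first-come first-served queues in series. Link $n$ starts with backlog $x_n\ge0$, and we put $b_n=x_1+\dots+x_n$. The cumulative arrivals $A(u)$ are deterministic and nondecreasing, with $A(0)=0$.

Link $n$ can serve $s_{n,i}$ bits in slot $i$. The $s_{n,i}$ are independent copies of a finite random variable $s\ge0$. Rayleigh block fading is one example. With $S_n(u,v)=\sum_{i=u}^{v-1}s_{n,i}$ and $D_0=A$, the departures from link $n$ are

$$D_n(v)=\min_{0\le u\le v}\{D_{n-1}(u)+x_n\mathbf 1\{u>0\}+S_n(u,v)\}.\tag{1}$$

The total backlog is $B(t)=A(t)+b_N-D_N(t)$, and the virtual delay is

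$$W(t)=\inf\{w\ge0: D_N(t+w)\ge A(t)+b_N\}.$$

### B. Problem Statement

Fix integers $t\ge1$ and $w\ge0$, and let $\tau=t+w$. We seek upper bounds of guaranteed accuracy on

$$p=\mathbb P\{W(t)>w\}.$$

For $\theta>0$ we write $V=V(\theta)=\mathbb E e^{-\theta s}$ and $Y_n(u,v)=e^{-\theta S_n(u,v)}$. We put $z_n=e^{\theta(A(t)+b_n)}$ for $n\ge1$, and $z_0=0$. Finally, $(T_k)$ and $(T'_k)$ denote independent random walks started at zero with increments distributed as $s$.

## III. Methodology and Existing Results

### A. Equivalent Model

A *path* is an integer vector $\mathbf u=(u_0,\dots,u_N)$ with $0\le u_0\le\dots\le u_N=\tau$ and $u_0<t$. Let $\mathcal U$ be the set of paths. *Segment* $n$ of a path consists of the *cells* $(n,i)$ with $u_{n-1}\le i<u_n$. A path thus has one cell in each of $\tau-u_0>w$ slots. Its demand and slack are

$$c(\mathbf u)=A(t)-A(u_0)+\sum_{n=1}^Nx_n\mathbf 1\{u_{n-1}=0\},\qquad \Delta(\mathbf u)=\sum_{n=1}^NS_n(u_{n-1},u_n)-c(\mathbf u).$$

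Iterating (1) gives

$$\{W(t)>w\}=\bigcup_{\mathbf u\in\mathcal U}F_{\mathbf u},\qquad F_{\mathbf u}=\{\Delta(\mathbf u)<0\}.\tag{2}$$

Vectors with $u_0\ge t$ are omitted because their demand is not positive.

### B. Probabilistic Tools

Let $(X_k)$ be a random walk with i.i.d. increments and $X_0=0$. If $\mathbb Ee^{\theta X_1}<\infty$, Spitzer's identity [9] gives, as formal power series,

$$\sum_{k\ge0}y^k\,\mathbb Ee^{\theta\max_{0\le j\le k}X_j}=\exp\sum_{k\ge1}\frac{y^k}k\,\mathbb Ee^{\theta X_k^+}.\tag{3}$$

It is usually stated for characteristic functions. Each coefficient is then an identity between finite measures, which can be integrated against $e^{\theta x}$.

Sparre Andersen's identity [10, Sec. XII.7] is

$$\sum_{k\ge0}y^k\,\mathbb P\{X_1>0,\dots,X_k>0\}=\exp\sum_{k\ge1}\frac{y^k}k\,\mathbb P\{X_k>0\}.\tag{4}$$

It also holds with $\ge$ in place of $>$ throughout.

Hoeffding's inequality [13] states that the average of $k$ i.i.d. variables in $[0,C]$ deviates from its mean by at least $\epsilon C$, in a given direction, with probability at most $e^{-2\epsilon^2k}$. The same holds for sampling without replacement. Harris' inequality [14] states that an increasing event and a decreasing event of independent real variables have nonpositive correlation.

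### C. Wireless Transient Bound

**Theorem 1** ([1, Theorem 4]). *For all $\theta>0$, $p\le\Phi(\theta)$, where*

$$\Phi(\theta)=V^\tau\Bigg[\sum_{n=1}^N\binom{N-n+\tau-1}{\tau-1}z_n+\binom{N+\tau-2}{\tau-1}\sum_{u=1}^{t-1}e^{\theta(A(t)-A(u))}V^{-u}\Bigg].$$

WTB is $\inf_{\theta>0}\Phi(\theta)$. We will use the slightly stronger inequality

$$\sum_{\mathbf u\in\mathcal U}\mathbb P(F_{\mathbf u})\le\Phi(\theta).\tag{5}$$

To see it, apply $\mathbb P(F_{\mathbf u})\le e^{\theta c(\mathbf u)}V^{\tau-u_0}$ and count paths. There are $\binom{N-n+\tau-1}{\tau-1}$ paths with $u_{n-1}=0<u_n$. There are $\binom{N-1+\tau-u}{N-1}\le\binom{N+\tau-2}{\tau-1}$ paths with $u_0=u\ge1$.

Neighbouring paths share most of their cells and tend to violate the deadline together. Both of our bounds reduce this overcounting.

## IV. Transient Analysis

### A. Pairwise Transient Bound (PTB)

Let $\gamma_k$ be the Gini coefficient of $e^{-\theta T_k}$:

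$$\gamma_k=V^{-k}\,\mathbb E\big(e^{-\theta T'_k}-e^{-\theta T_k}\big)^+=1-V^{-k}\,\mathbb E\min\{e^{-\theta T_k},e^{-\theta T'_k}\}.\tag{6}$$

The minimum of two numbers in $[0,1]$ is at least their product, so $0\le\gamma_k\le1-V^k$. Writing $[y^k]$ for the coefficient of $y^k$, define

$$K(y)=\exp\sum_{k\ge1}\frac{\gamma_k}{k}y^k,\qquad \beta_j(k)=[y^k]\,\frac{K(y)^j}{1-y}.\tag{7}$$

We first solve the case of two links.

**Lemma 1.** $\;\mathbb E\max_{0\le u\le k}Y_1(0,u)Y_2(u,k)=V^k\beta_1(k)$.

*Proof.* Let $\mathbb E^*$ denote expectation when the law of each service of link 2 is tilted by $e^{-\theta s}/V$. Put $X_u=S_2(0,u)-S_1(0,u)$. The left side equals $V^k\,\mathbb E^*e^{\theta\max_{u\le k}X_u}$. Also,

$$\mathbb E^*e^{\theta X_k^+}=V^{-k}\,\mathbb E\max\{Y_1(0,k),Y_2(0,k)\}=1+\gamma_k.$$

The right side of (3) is therefore $K(y)/(1-y)$. ∎

The next theorem applies this solution to every pair of adjacent links.

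**Theorem 2.** *For all $\theta>0$, $p\le\widetilde\Phi(\theta)\le\Phi(\theta)$, where*

$$\widetilde\Phi(\theta)=V^\tau\Bigg[\sum_{n=1}^N(z_n-z_{n-1})\beta_{N-n}(\tau)+(1-V)\sum_{u=1}^{t-1}\beta_{N-1}(\tau-u)\,e^{\theta(A(t)-A(u))}V^{-u}\Bigg].$$

*The second inequality is strict for $N\ge2$.*

*Proof.* For $u\ge1$ let $Z_0(u)=e^{\theta(A(t)-A(u))}\mathbf 1\{u<t\}$. For $n\ge1$ let $Z_n(0)=z_n$ and

$$Z_n(v)=\max\Big\{z_nY_n(0,v),\ \max_{1\le u\le v}Z_{n-1}(u)Y_n(u,v)\Big\}.$$

Then $Z_N(\tau)=\max_{\mathbf u}e^{-\theta\Delta(\mathbf u)}$, so $p\le\mathbb EZ_N(\tau)$.

Put $d_n(0)=z_n$ and $d_n(i)=Z_n(i)-Z_n(i-1)Y_n(i-1,i)$ for $i\ge1$. Each $d_n(i)$ is nonnegative and depends only on slots before $i$. Moreover,

$$Z_n(u)=\sum_{i=0}^ud_n(i)Y_n(i,u).\tag{8}$$

Let $G_n(y)=\sum_v\mathbb EZ_n(v)(y/V)^v$. By (8), $\sum_i\mathbb Ed_n(i)(y/V)^i=(1-y)G_n(y)$. Below, $\preceq$ denotes coefficientwise inequality.

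For the first link and $i\ge1$, we have $Z_1(i-1)\ge Z_0(i)$. Hence $d_1(i)\le Z_0(i)(1-Y_1(i-1,i))$, and

$$G_1(y)\preceq\frac1{1-y}\Big[z_1+(1-V)\sum_{u=1}^{t-1}Z_0(u)(y/V)^u\Big].$$

For $n\ge2$, substituting (8) for $Z_{n-1}$ gives

$$\begin{aligned}Z_n(v)&\le(z_n-z_{n-1})Y_n(0,v)+\max_{0\le u\le v}Z_{n-1}(u)Y_n(u,v)\\&\le(z_n-z_{n-1})Y_n(0,v)+\sum_{i=0}^vd_{n-1}(i)\max_{i\le u\le v}Y_{n-1}(i,u)Y_n(u,v).\end{aligned}$$

The last maximum involves only slots from $i$ on, so it is independent of $d_{n-1}(i)$. By Lemma 1,

$$G_n(y)\preceq\frac{z_n-z_{n-1}}{1-y}+K(y)G_{n-1}(y).$$

Since $K$ has nonnegative coefficients, this can be iterated. The coefficient of $y^\tau$ gives $\mathbb EZ_N(\tau)\le\widetilde\Phi(\theta)$.

Replacing every $\gamma_k$ by 1 turns $K(y)$ into $1/(1-y)$. Hence $\beta_j(k)\le\binom{j+k}{k}$, strictly if $j,k\ge1$. Summation by parts gives

$$\sum_{n=1}^N(z_n-z_{n-1})\binom{N-n+\tau}{\tau}=\sum_{n=1}^Nz_n\binom{N-n+\tau-1}{\tau-1}.$$

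Also, $\beta_{N-1}(\tau-u)\le\binom{N+\tau-2}{\tau-1}$ for $u\ge1$. Thus $\widetilde\Phi\le\Phi$, and the term $n=1$ makes this strict for $N\ge2$. ∎

PTB is $\inf_{\theta>0}\widetilde\Phi(\theta)$. It remains valid if the $\gamma_k$ are replaced by upper bounds. Using $\gamma_k\le1-V^k$ turns $K(y)$ into $1+(1-V)y/(1-y)$, which gives a formula that needs only $V$:

$$\beta_j(k)\le\sum_{i\ge0}\binom ji\binom ki(1-V)^i.\tag{9}$$

For four hops, ten slots and $V=1/2$, this alone lowers the coefficient from $286$ to $64.75$.

The following theorem limits any further improvement of the coefficients. Let $S_{\rm net}(k)$ be the end-to-end service, that is, the minimum of $\sum_nS_n(u_{n-1},u_n)$ over $0=u_0\le\dots\le u_N=k$.

**Theorem 3.** *For every service law, all $\theta>0$ and all $N,k\ge1$,*

$$3^{-(N-1)}\beta_{N-1}(k)\le V^{-k}\,\mathbb Ee^{-\theta S_{\rm net}(k)}\le\beta_{N-1}(k).$$

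*The upper bound is an equality for $N\le2$.*

*Proof.* See Appendix A. ∎

The binomial coefficients admit no such guarantee. For a constant-rate channel the middle term equals 1, whereas $\binom{N-1+k}{k}$ grows like $k^{N-1}$.

### B. Sharp Transient Bound (STB)

PTB still uses the moment bound. To avoid it, we return to (2) and count a path only if small shifts of its coordinates do not improve it.

Fix an integer $L\ge1$. For a path $\mathbf u$ let $h_n=\min\{L,\lfloor(u_n-u_{n-1})/2\rfloor\}$. The first $h_n$ cells and the last $h_n$ cells of segment $n$ form its two *windows*, which are disjoint. With $\hat A(v)=A(v)+x_1\mathbf 1\{v>0\}$, we impose the following tests.

- *Entry test* of segment $n$, for $n\ge2$ with $u_{n-1}>0$:
$$S_n(u_{n-1},u_{n-1}+j)<S_{n-1}(u_{n-1},u_{n-1}+j),\qquad1\le j\le h_n.$$
- *Exit test* of segment $n$, for $n<N$:
$$S_n(u_n-j,u_n)\le S_{n+1}(u_n-j,u_n),\qquad1\le j\le h_n.$$
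- *Source test*, attached to segment 1:
$$\begin{aligned}S_1(v,u_0)&\ge\hat A(u_0)-\hat A(v),&&0\le v<u_0,\\ S_1(u_0,v)&<\hat A(v)-\hat A(u_0),&&u_0<v\le\min\{u_0+h_1,t-1\}.\end{aligned}$$

Different tests of one path involve disjoint sets of slots. Let $E_{\mathbf u}$ be the event that $F_{\mathbf u}$ occurs and $\mathbf u$ passes all its tests. STB is

$$\Psi_L=\sum_{\mathbf u\in\mathcal U}\mathbb P(E_{\mathbf u}).\tag{10}$$

Section IV-C shows how to evaluate it without enumerating paths.

**Theorem 4.** *For every $L\ge1$, $\;p\le\Psi_L\le\inf_{\theta>0}\Phi(\theta)$.*

*Proof.* Among the paths minimizing $\Delta$, choose one with the largest $\sum_nu_n$. Decreasing a coordinate within $\mathcal U$ cannot decrease $\Delta$, and increasing a coordinate strictly increases $\Delta$.

The entry and exit tests express these facts for the moves $u_{n-1}\to u_{n-1}+j$ and $u_n\to u_n-j$. In both moves the coordinate is positive before and after, so the demand is unchanged. The source test expresses them for $u_0\to v$. The chosen path therefore passes all its tests, and its slack is negative when $W(t)>w$. This proves $p\le\Psi_L$.

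The second inequality follows from $E_{\mathbf u}\subseteq F_{\mathbf u}$ and (5). ∎

To state the accuracy of STB, define the *required rate*

$$r=\max\Big\{\frac{A(t)+b_N}{\tau},\ \max_{1\le u<t}\frac{A(t)-A(u)}{\tau-u}\Big\}.$$

By (2), this is the smallest constant link rate that would meet the deadline. We say that the network has *margin* $\delta>0$ if, for some $C>0$,

$$\mathbb E\min\{s,C\}\ge r+\delta C.\tag{11}$$

A positive margin exists exactly when $r<\mathbb Es$.

**Theorem 5.** *Suppose that the network has margin $\delta$, that $L\ge72\,\delta^{-2}\ln\tau$, and that $4NL\le\delta w$. Then*

$$p\le\Psi_L\le\Big[1+\frac1\tau+4L(e^\alpha-1)\Big]p,\qquad\alpha=\frac{44N^2L}{\delta^2w}.$$

*Proof.* We show that paths with a short segment contribute little to (10). Two other paths can pass their tests together only if they differ on a whole window, and then they rarely both violate the deadline. Appendix B gives the full proof. ∎

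Substituting the smallest admissible $L$ gives the following.

**Corollary 1.** *Fix $\delta>0$ and take $L=\lceil72\,\delta^{-2}\ln\tau\rceil$. If $N\ln\tau=o(\sqrt w)$, then*

$$p\le\Psi_L\le\Big(1+O\Big(\frac{N^2\ln^2\tau}{w}\Big)\Big)p.$$

*If only $N\ln\tau=o(w)$, then $\Psi_L\le O(\ln\tau)\,e^{o(N)}p$. Both estimates are uniform over all service laws, arrivals and backlogs with margin $\delta$.*

The constants in Theorem 5 are large, so its guarantee is informative only for long deadlines. For short deadlines, a simpler argument applies at high SNR. Let $f=\mathbb P\{s<A(t)+b_N\}$. Of two distinct paths, one, say $\mathbf u$, has a cell outside the other, and so $\mathbb P(F_{\mathbf u}\cap F_{\mathbf u'})\le f\,\mathbb P(F_{\mathbf u'})$. Bonferroni's inequality then gives $p\ge(1-|\mathcal U|f)\Psi_L$. Under Rayleigh fading, STB is therefore also asymptotically exact as the mean SNR grows with all other parameters fixed.

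**Transient Backlog Bound.** For $w=0$ and $x\ge0$, (1) gives $\{B(t)>x\}=\{\min_{\mathbf u}\Delta(\mathbf u)<-x\}$. The proofs of Theorems 2 and 4 then bound $\mathbb P\{B(t)>x\}$ by $e^{-\theta x}\widetilde\Phi(\theta)$, and by (10) with $F_{\mathbf u}$ replaced by $\{\Delta(\mathbf u)<-x\}$.

### C. Complexity Analysis

Differentiating (7) gives

$$\beta_j(0)=1,\qquad k\beta_j(k)=\sum_{i=1}^k(1+j\gamma_i)\beta_j(k-i).$$

Each $\gamma_k$ is the single integral $V^{-k}\int_0^\infty\theta e^{-\theta y}\,\mathbb P\{T_k\le y\}\mathbb P\{T_k>y\}\,dy$. Given these numbers, $\widetilde\Phi(\theta)$ takes $O(N\tau^2)$ operations.

For STB, let $\mu_k$ be the law of $T_k$, and define

$$\lambda_h(dy)=\mathbb P\{T_h\in dy,\ T_j<T'_j\text{ for }1\le j\le h\},\qquad\nu_j(dy)=\mathbb P\{T'_j>y\}\,\mu_j(dy).$$

Starting from the unit mass $\lambda_0$ at zero,

$$h\lambda_h=\sum_{j=1}^h\nu_j*\lambda_{h-j}.\tag{12}$$

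Indeed, tilt the increments of $T$ by $e^{-\theta s}/V$, apply (4) to $T'-T$, and differentiate in $y$. This gives the Laplace transform of (12) for every $\theta>0$. The same holds with weak inequalities, and we call the resulting measures $\bar\lambda_h$.

For a segment with $u_{n-1}=u$ and $u_n=v$, let

$$\pi_{n,u,v}(dy)=\mathbb P\{S_n(u,v)-x_n\mathbf 1\{u=0\}\in dy,\ \text{segment }n\text{ passes its tests}\}.$$

Up to the shift, this measure is $\lambda_h*\mu_{v-u-2h}*\bar\lambda_h$ with $h=h_n$, where an untested window contributes $\mu_h$ instead. For $n=1$, the first factor is the law of the service in the first window, restricted to the source test. All these source factors are found with $O(t\tau)$ steps, each a convolution with $\mu_1$ followed by restriction to a half-line.

Let $M_{0,u}$ be the unit mass at $A(u)-A(t)$ for $u<t$, and the zero measure otherwise. Since segments involve disjoint slots,

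$$M_{n,v}=\sum_{u=0}^vM_{n-1,u}*\pi_{n,u,v},\qquad\Psi_L=M_{N,\tau}\big((-\infty,0)\big).$$

Thus STB takes $O(N\tau^2)$ convolutions on the real line. If services, arrivals and backlogs are integers, these act on vectors of length $O(A(t)+b_N)$. For a continuous law, rounding the services down to a grid preserves the upper bound on $p$. The accuracy guarantee and the comparison with WTB then refer to the rounded channel.

### D. Delayed Backlog Information

Suppose that the backlogs were measured $d$ slots ago and that the arrivals since then are known. As in [1], we move the time origin to the measurement and include those arrivals in $A$. All results then apply to the violation probability conditional on that measurement.

## V. Comparison of Upper Bounds

Our comparison is analytical, and we report no simulations. Consider a single burst at the first node:

$$t=1,\qquad x_2=\dots=x_N=0,\qquad A(1)+x_1=r\tau,$$

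where $r$ is fixed and $\operatorname{ess\,inf}s<r<\mathbb Es$.

Let $\theta>0$ minimize $e^{\theta r}V(\theta)$. The law $Q$ obtained by tilting $s$ by $e^{-\theta s}/V$ has mean $r$ and a finite variance $\sigma^2>0$. Define

$$p_1=\mathbb P\{T_\tau<r\tau\},\qquad g_\tau=\frac{(e^{\theta r}V)^\tau}{p_1},\qquad\kappa=\exp\Big(-\sum_{k\ge1}\frac{1-\gamma_k}k\Big).$$

Here $g_\tau$ is the gap of the moment bound on a single link. For a nonlattice law, such as that of Rayleigh fading, the Bahadur–Rao theorem [15] gives $g_\tau\sim\theta\sigma\sqrt{2\pi\tau}$.

**Theorem 6.** *In this setting $0<\kappa\le1-V<1$. For fixed $N$ and $\tau\to\infty$,*

$$p\sim\kappa^{N-1}\binom{N-1+\tau}{\tau}p_1.$$

*With $L$ as in Corollary 1, the bounds compare as follows.*

| Bound | Asymptotic ratio to $p$ |
|---|---|
| WTB, $\Phi(\theta)$ | $\kappa^{-(N-1)}g_\tau$ |
| PTB evaluated at the same $\theta$, $\widetilde\Phi(\theta)$ | $g_\tau$ |
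| STB, $\Psi_L$ | $1$ |

*Proof.* See Appendix C. ∎

For this scenario, the theorem confirms the expectation in [1] that the gap of WTB keeps growing with the number of hops, and it identifies the factor per hop as $1/\kappa$.

## VI. Conclusions

We derived two transient delay bounds for routes of i.i.d. links, and both are always at least as tight as WTB. The coefficients of PTB are accurate to a universal constant per hop. STB is asymptotically exact under a fixed rate margin when $N\ln\tau=o(\sqrt w)$, for arbitrary service laws, arrivals and initial backlogs. We have not proved asymptotic exactness for longer routes, for unequal links, or without a margin.

## Appendix

### A. Proof of Theorem 3

Take $t=1$, $A\equiv0$ and zero backlogs in the proof of Theorem 2. Then $Z_N(k)=e^{-\theta S_{\rm net}(k)}$, which gives the upper bound. Equality is immediate for $N=1$ and is Lemma 1 for $N=2$.

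For the lower bound, we first show that $\beta_1$ is concave. In Lemma 1, the maximum restricted to $u<k$ has mean $V^k\beta_1(k-1)$. Therefore

$$\beta_1(k)-\beta_1(k-1)=\mathbb E\Bigg[\frac{Y_1(0,k)}{V^k}\Big(1-\max_{0\le u<k}\frac{Y_2(u,k)}{Y_1(u,k)}\Big)^+\Bigg].$$

After tilting link 1 and reversing time, this is the mean of $\big(1-\max_{1\le i\le k}Y_2(0,i)/Y_1(0,i)\big)^+$ under a law that does not depend on $k$. It lies in $[0,1]$ and is nonincreasing in $k$. Hence $\beta_1$, extended by linear interpolation, is concave, and $1\le\beta_1(a+1)/\beta_1(a)\le2$ for all integers $a\ge0$.

Let $j=N-1\ge1$, $\ell=k/j$ and $y=\ell/(1+\ell)$. Then $K(y)=\sum_i(1-y)y^i\beta_1(i)$ is the mean of $\beta_1$ under a geometric law with mean $\ell$. By (7) and Jensen's inequality,

$$\beta_j(k)\le y^{-k}K(y)^j\le\big(e\,\beta_1(\ell)\big)^j.\tag{13}$$

Write $\ell=a+\phi$ with $a$ an integer and $0\le\phi<1$. Cut the $k$ slots into $j$ consecutive blocks, of which $\phi j$ have length $a+1$ and the rest have length $a$. Restrict $u_n$ to lie between the endpoints of block $n$, for $1\le n\le j$. This can only increase the minimum defining $S_{\rm net}(k)$, and it splits that minimum into independent two-link problems. With $R=\beta_1(a+1)/\beta_1(a)$, Lemma 1 gives

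$$V^{-k}\,\mathbb Ee^{-\theta S_{\rm net}(k)}\ge\big(\beta_1(a)R^\phi\big)^j.\tag{14}$$

Since $1\le R\le2$,

$$\frac{\beta_1(\ell)}{\beta_1(a)R^\phi}=\frac{1+\phi(R-1)}{R^\phi}\le\frac{1+\phi}{2^\phi}\le\frac2{e\ln2}.$$

The right sides of (13) and (14) thus differ by a factor of at most $(2/\ln2)^j<3^j$. ∎

### B. Proof of Theorem 5

Put $m=\mathbb E\min\{s,C\}$. The hypotheses imply $\delta\le1$, $r\le(1-\delta)C$ and $\tau\ge\max\{4N,4L,4/\delta\}$.

Entry and exit tests are called *link tests*. Let $E^\circ_{\mathbf u}\supseteq E_{\mathbf u}$ be the intersection of $F_{\mathbf u}$ with all link tests of $\mathbf u$. A *relaxation* of $\mathbf u$ is the intersection of $F_{\mathbf u}$ with some of its link tests. The cells of $\mathbf u$ outside the windows of the retained tests are *free*.

Conditional on a relaxation of positive probability, the services in the free cells are exchangeable, because the event depends on them only through their sum. If the path has $k$ cells, at most $2NL\le\delta k/2$ lie in windows, and on $F_{\mathbf u}$ the total service is below $rk$. The average service in the free cells is therefore at most

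$$\frac r{1-\delta/2}\le r+\frac{\delta C}2\le m-\frac{\delta C}2.\tag{15}$$

**Lemma 2.** *Adding one link test to a relaxation multiplies its probability by at least $\delta/2$.*

*Proof.* We may assume that the relaxation has positive probability and that the new test has a window of length $h\ge1$. Condition on the relaxation.

Let $\xi_1,\dots,\xi_h$ be the path's services in that window, in the order in which the test sums them. Let $\xi'_1,\dots,\xi'_h$ be the services they are compared with. The latter do not occur in the relaxation, so they remain i.i.d. and independent of the $\xi_i$. The variables $\eta_i=\min\{\xi'_i,C\}-\xi_i$ are exchangeable and at most $C$. By (15), their mean is at least $\delta C/2$. The test passes if all their partial sums are positive.

We now use a ballot argument, as in [16]. Extend the $\eta_i$ periodically, and let $P_i$ be the partial sums. Suppose that $P_h>0$, and put $J_i=\min_{l\ge i}P_l$. Then $J_h-J_0=P_h$ and

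$$J_{i+1}-J_i=(J_{i+1}-P_i)^+\le C.$$

This increment is positive only if $P_l>P_i$ for all $l>i$. Hence at least $P_h/C$ of the $h$ cyclic shifts have all partial sums positive. By exchangeability, the test passes with probability at least $\mathbb EP_h^+/(hC)\ge\delta/2$. ∎

Call segment $n$ *active* if $u_n>0$. Call a path *long* if all its active segments have length at least $2L$, and set

$$\Xi=\sum_{\mathbf u\text{ long}}\mathbb P(E^\circ_{\mathbf u}).$$

Two distinct paths are *near* if they differ only in the coordinate $u_0$, and by at most $L$.

**Lemma 3.** *If two long paths differ in $d\ge1$ coordinates and are not near, then*

$$\mathbb P(E^\circ_{\mathbf u}\cap E^\circ_{\mathbf u'})\le\tau^{-4d}\big(\mathbb P(E^\circ_{\mathbf u})+\mathbb P(E^\circ_{\mathbf u'})\big).$$

*Proof.* Suppose first that $u_n<u'_n\le u_n+L$ for some $1\le n<N$. Then $u'_n\ge2L$, so $u_n>0$. The entry test of segment $n+1$ of $\mathbf u$ requires $S_{n+1}(u_n,u'_n)<S_n(u_n,u'_n)$. The exit test of segment $n$ of $\mathbf u'$ requires the opposite, so the intersection is empty. By symmetry, we may assume that $|u_n-u'_n|>L$ whenever $n\ge1$ and $u_n\ne u'_n$.

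Zero coordinates form an initial run. We can therefore name the paths so that $u'_n>0$ implies $u_n>0$ for $n\ge1$. If they differ only in coordinate 0, we name them so that $u_0<u'_0$. Select windows of $\mathbf u$ as follows.

- For each $n\ge1$ with $u_n>u'_n$, take the last $L$ cells of segment $n$.
- For each $n\ge1$ with $u_n<u'_n$, take the first $L$ cells of segment $n+1$.
- If only coordinate 0 differs, then $u'_0>u_0+L$ and $u_1>0$. Take the first $L$ cells of segment 1.

Each segment used is active, and the selected windows are disjoint. None of their cells belongs to $\mathbf u'$. Their number $j$ satisfies $j\ge\max\{1,d-1\}\ge d/2$.

Let $H$ be the event that the average of $\min\{s_{n,i},C\}$ over the $jL$ selected cells is at least $m-\delta C/4$.

Remove from $E^\circ_{\mathbf u}$ the tests on the selected windows. By Lemma 2, the resulting relaxation has probability at most $(2/\delta)^j\,\mathbb P(E^\circ_{\mathbf u})$. Given this relaxation and the multiset of its free services, the selected services are a sample without replacement from that multiset. By (15) and Hoeffding's inequality,

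$$\mathbb P(E^\circ_{\mathbf u}\cap H)\le(2/\delta)^je^{-\delta^2jL/8}\,\mathbb P(E^\circ_{\mathbf u}).$$

Next, condition on the services in the cells of $\mathbf u'$. The event $E^\circ_{\mathbf u'}$ is increasing in the remaining services, while $H^c$ is decreasing in them and depends on them alone. The inequalities of Harris and Hoeffding give

$$\mathbb P(E^\circ_{\mathbf u'}\cap H^c)\le e^{-\delta^2jL/8}\,\mathbb P(E^\circ_{\mathbf u'}).$$

Add the two estimates, and use $(2/\delta)e^{-\delta^2L/8}\le\tau^{-8}$ and $j\ge d/2$. ∎

**Lemma 4.** $\;\sum_{\mathbf u\text{ not long}}\mathbb P(E^\circ_{\mathbf u})\le(e^\alpha-1)\,\Xi$.

*Proof.* Group the paths by $u_0$ and by their first active segment. Within a group, the demand, the number $k>w$ of cells and the number $M\le N$ of active segments are fixed. Put $k_0=k-2LM$, so that $k_0\ge k/2\ge2LM$.

The group contains $\binom{k_0+M-1}{M-1}$ long paths. By the convolution structure in Section IV-C, $\mathbb P(E^\circ_{\mathbf u})$ has the same value $q$ for all of them.

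Consider a path in the group with exactly $i$ active segments shorter than $2L$. Here $1\le i<M$, because $k\ge2LM$. Remove the at most $2i$ link tests of these segments. The resulting event has the same probability as the relaxation of a long path in the group with the tests of the same segments removed. By Lemma 2, this probability is at most $(2/\delta)^{2i}q$.

There are at most $\binom Mi(2L)^i$ choices for the short segments and their lengths. For each choice, the number of ways to choose the remaining lengths is at most

$$\binom{k_0+2Li+M-i-1}{M-i-1}\le\Big(1+\frac{2Li}{k_0}\Big)^M\Big(\frac M{k_0}\Big)^i\binom{k_0+M-1}{M-1}\le\Big(\frac{2eN}w\Big)^i\binom{k_0+M-1}{M-1}.$$

Relative to the long paths of the group, the other paths therefore contribute at most

$$\sum_{i\ge1}\binom Mi\Big(\frac{16eNL}{\delta^2w}\Big)^i\le e^\alpha-1,$$

since $16e<44$. Summing over the groups proves the lemma. ∎

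We now finish the proof. Each of the $N$ variable coordinates of a path has at most $\tau$ other values. Thus, for a fixed path, the sum of $\tau^{-4d}$ over all other paths is at most $(1+\tau^{-3})^N-1\le\tau^{-2}$. By Lemma 3, every family $\mathcal F$ of long paths satisfies

$$\sum_{\substack{\{\mathbf u,\mathbf u'\}\subseteq\mathcal F\\ \text{distinct, not near}}}\mathbb P(E^\circ_{\mathbf u}\cap E^\circ_{\mathbf u'})\le\tau^{-2}\sum_{\mathbf u\in\mathcal F}\mathbb P(E^\circ_{\mathbf u}).\tag{16}$$

Split the long paths into $L+1$ families according to $u_0$ modulo $L+1$. No family contains a near pair. Every $E^\circ_{\mathbf u}$ implies $W(t)>w$, so Bonferroni's inequality and (16) give $p\ge(1-\tau^{-2})\sum_{\mathbf u\in\mathcal F}\mathbb P(E^\circ_{\mathbf u})$ for each family. Hence

$$\Xi\le2(L+1)p\le4Lp.\tag{17}$$

If two long paths are near, with $u_0<u'_0$, then $u_1>0$ and $h_1=L$. The source test of $\mathbf u$ requires $\Delta(\mathbf u')>\Delta(\mathbf u)$, while that of $\mathbf u'$ requires $\Delta(\mathbf u)\ge\Delta(\mathbf u')$. So $E_{\mathbf u}\cap E_{\mathbf u'}=\emptyset$. Bonferroni's inequality and (16), now applied to all long paths, give

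$$\sum_{\mathbf u\text{ long}}\mathbb P(E_{\mathbf u})\le p+\tau^{-2}\Xi.$$

With Lemma 4, this yields $\Psi_L\le p+(\tau^{-2}+e^\alpha-1)\Xi$. The theorem follows from (17), $4L\le\tau$ and Theorem 4. ∎

### C. Proof of Theorem 6

By (6) and $\min\{a,b\}\le\sqrt{ab}$,

$$V^k\le1-\gamma_k\le\big(V(\theta/2)^2/V(\theta)\big)^k.$$

The ratio on the right is below 1 because $s$ is not constant. Hence $0<\kappa\le1-V$. Moreover, $(1-y)K(y)$ is analytic in a disc of radius greater than 1 and equals $\kappa$ at $y=1$. Dominated convergence in (7) gives

$$\beta_{N-1}(\tau)\sim\kappa^{N-1}\binom{N-1+\tau}\tau.$$

In the present setting,

$$\Phi(\theta)=\binom{N-1+\tau}\tau(e^{\theta r}V)^\tau,\qquad\widetilde\Phi(\theta)=\beta_{N-1}(\tau)(e^{\theta r}V)^\tau.$$

The table therefore follows from Corollary 1 once we prove the formula for $p$. That formula is trivial for $N=1$, so let $N\ge2$.

Since $t=1$, there are no near pairs. Appendix B gives $(1-\tau^{-2})\Xi\le p\le e^\alpha\Xi$, and so $p\sim\Xi$. The number of long paths with $u_1>0$ is asymptotic to $\binom{N-1+\tau}\tau$. The paths with $u_1=0$ number $O(\tau^{N-2})$, and each contributes at most $p_1$. It remains to show that $\mathbb P(E^\circ_{\mathbf u}\mid F_{\mathbf u})\to\kappa^{N-1}$ for a long path with $u_1>0$. This probability is the same for all such paths.

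We use the entropy argument of [17]. Let $P_\tau$ be the law of the path's services given $F_{\mathbf u}$. Its density with respect to $Q^{\otimes\tau}$ is at most $g_\tau$. Also,

$$g_\tau^{-1}\ge e^{-\theta\sqrt\tau}\,Q^{\otimes\tau}\{-\sqrt\tau\le T_\tau-r\tau<0\}.$$

By the central limit theorem, the relative entropy of $P_\tau$ with respect to $Q^{\otimes\tau}$ is thus at most $\ln g_\tau=O(\sqrt\tau)$.

The tests involve $k=2(N-1)L=O(\ln\tau)$ services of the path. The law $P_\tau$ is exchangeable, and relative entropy with respect to a product measure is superadditive over disjoint blocks. The law of these $k$ services therefore has relative entropy $O(\sqrt\tau)/\lfloor\tau/k\rfloor\to0$ with respect to $Q^{\otimes k}$. By Pinsker's inequality, we may replace them by i.i.d. variables of law $Q$, with an error that tends to zero. The services they are compared with keep their original law.

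After this replacement the tests are independent. Let $X=T'-T$, where $T$ now has increments of law $Q$. Multiplying (4) by $1-y$ and letting $y\uparrow1$ shows that, as $L\to\infty$, an entry test and an exit test pass with limiting probabilities

$$\exp\Big(-\sum_{i\ge1}\frac{\mathbb P\{X_i\le0\}}i\Big)\qquad\text{and}\qquad\exp\Big(-\sum_{i\ge1}\frac{\mathbb P\{X_i<0\}}i\Big).$$

Undoing the tilt and using (6) gives $\mathbb P\{X_i\le0\}+\mathbb P\{X_i<0\}=1-\gamma_i$. The product of the two limits is thus $\kappa$. There are $N-1$ tests of each kind, so $\mathbb P(E^\circ_{\mathbf u}\mid F_{\mathbf u})\to\kappa^{N-1}$. ∎
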